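# On the Curse of Dimensionality in Sufficient Graphical Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient graphical model assumes that each pair of variables depends on the remaining ones through a nonlinear sufficient predictor of low dimension. We determine exactly when an assumption of this kind removes the curse of dimensionality for analytic densities. If the predictors have dimension at most two, the edges of strength $\epsilon$ in a graph with $p$ nodes and maximum degree $\Delta$ can be learned from about $(\Delta^2+\Delta\log p)/\epsilon^2$ observations, up to logarithmic factors. This requires no model for the predictors, no nondegeneracy condition, and no bound on the order of the interactions. If the dimension is three, the sample size may have to be exponential in $\Delta$. In general, bounds $d_k$ on the sufficient dimensions of blocks of $k$ variables give polynomial sample complexity if and only if $d_k\le 2^k-2$ for some $k$. The proof rests on a Sauer–Shelah lemma for analytic functions. We also find the minimax rate for the joint density at the threshold, up to logarithms, and show that analyticity cannot be weakened to infinite differentiability.

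## 1. Introduction

In this paper we determine when sufficient dimension reduction frees a nonparametric graphical model from the curse of dimensionality.

Consider a random vector $X=(X^1,\dots,X^p)$ indexed by the nodes $\Gamma=\{1,\dots,p\}$. We call a nonempty set $S\subseteq\Gamma$ a block, and write $X^S$ and $X^{-S}$ for the components inside and outside it. The edge set $\mathcal E$ of the graph of $X$ is defined, for $i>j$, by
$$
(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)} .
$$
We wish to recover $\mathcal E$ from independent copies $X_1,\dots,X_n$ of $X$. The question is how fast $n$ must grow with $p$ and with the maximum degree $\Delta$.

The Gaussian case has been studied extensively; see, for example, Meinshausen and Bühlmann (2006). Under incoherence and signal strength conditions, a sample of order $\Delta^2\log p$ suffices (Ravikumar et al., 2011). The Gaussian assumption has been relaxed through copulas (Liu et al., 2009) and additivity (Li et al., 2014). Another approach bounds the order of the interactions, as in Klivans and Meka (2017) for discrete variables, Smedira et al. (2026) for polynomial exponential families, and Fan et al. (2026) for nonparametric pairwise models. Without any restriction, conditional independence cannot be tested (Shah and Peters, 2020). For general smooth densities, Kwon et al. (2026) prove selection consistency with $p$ fixed.

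Li and Kim (2024) proposed a different kind of structure, based on nonlinear sufficient dimension reduction (Lee et al., 2013). In their sufficient graphical model, each pair has a $d_{ij}$-dimensional function $U^{ij}$ of $X^{-(i,j)}$ such that
$$
(X^i,X^j)\perp\!\!\!\perp X^{-(i,j)}\mid U^{ij}. \tag{1}
$$
The purpose of (1) is to avoid the curse of dimensionality, and their experiments use $d_{ij}=1$ or $2$. However, their convergence rates require range and eigenvalue conditions on operators built from a kernel in $p-2$ variables. Choi et al. (2026) sharpen the rate of the reduction step within the same operator framework. Such conditions restrict $U^{ij}$ as a function of many variables, so they leave open what is gained from its low dimension.

We answer this question for densities with analytic scores. Condition (1) gives polynomial sample complexity when $d_{ij}\le2$, and fails to do so when $d_{ij}=3$. For blocks of size $k$, the transition lies between dimensions $2^k-2$ and $2^k-1$. The positive result holds under a condition weaker than sufficiency, which is analogous to a finite Vapnik–Chervonenkis dimension. One estimator then covers nonparametric models of bounded interaction order, mixtures of product densities, hidden Markov models and their nonlinear combinations, without being told which structure is present.

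The proof draws on several earlier ideas. Its combinatorial model is the lemma of Sauer (1972) and Shelah (1972), particularly the approach through leading monomials (Anstee et al., 2002). Dividing derivatives into free and determined ones goes back to Riquier (1910) and Janet (1920). A quantity similar to our interaction rank was used by Kalorkoti (1985) to bound formula size. Zhang and Kileel (2023) bound covering numbers of polynomial images. What is new here is that the absence of shattering forces a small algebraic description of the Taylor coefficients, uniformly over all degenerate cases, together with the resulting statistical threshold.

Section 2 formulates the model and states the main theorem. Sections 3 and 4 develop the estimator at the population and sample levels. Section 5 gives the upper and lower bounds, Section 6 gives examples, and Section 7 discusses limitations. All proofs appear in the Supplementary Material at the end.

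## 2. Sufficient graphical model and its sample complexity

Let $X$ have a positive, continuously differentiable density $f$ on $\Omega=[-1,1]^p$. Write $F=\log f$, and call $s_i=\partial_iF$ the score of node $i$. Then $i$ and $j$ are nonadjacent exactly when $s_i$ does not depend on $x_j$. Fix $r\in(0,1]$ throughout, and let
$$
D=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[-1,1])<r\}.
$$

**Assumption 1.** For each $i$, $s_i=A_i/B_i$ on $\Omega$, where $A_i$ and $B_i$ are holomorphic on $D^p$ and bounded there in modulus by $M\ge1$, and $|B_i|\ge1$ on $\Omega$.

This assumption makes $F$ real analytic. For a Gaussian density with bounded natural parameters, restricted to $\Omega$, we can take $B_i=1$ and $M$ of the order of the maximum degree. The denominator accommodates mixtures, for which one can take $B_i$ proportional to $f$. Our upper bounds involve $M$ only through $\log M$.

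**Assumption 2.** Each node has at most $\Delta$ neighbors, where $1\le\Delta\le p-1$.

Taking $\Delta=p-1$ removes this restriction. Let $\mathcal A(\Delta,M)$ be the class of densities satisfying both assumptions.

**Definition 1.** A sufficient predictor of dimension $d$ for a block $S$ is a continuously differentiable map $U:(-1,1)^{\Gamma\setminus S}\to\mathbb R^d$ such that
$$
X^S\perp\!\!\!\perp X^{-S}\mid U(X^{-S}).
$$
Let $\mathbf d=(d_1,d_2,\dots)$ have entries in $\{0,1,\dots,\infty\}$. The sufficient graphical model $\mathcal S(\mathbf d,\Delta,M)$ consists of the densities in $\mathcal A(\Delta,M)$ for which, whenever $d_k<\infty$, every block of size $k$ has a sufficient predictor of dimension $d_k$.

Condition (1) corresponds to restricting only $d_2$. Both the predictors and the way the conditional distributions depend on them are unknown. Some differentiability of $U$ is needed for dimension to be meaningful, since a measurable scalar can encode all of $X^{-S}$.

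Let $H^2(f,g)=1-\int\sqrt{fg}$ be the squared Hellinger distance. Define the strength $\eta_{ij}$ as the infimum of $H(f,g)$ over all densities $g$ on $\Omega$ under which $X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)}$. For $0<\epsilon<1$, an estimate $\hat{\mathcal E}$ succeeds if
$$
\{(i,j):\eta_{ij}\ge\epsilon\}\subseteq\hat{\mathcal E}\subseteq\mathcal E. \tag{2}
$$
This is exact recovery when every edge has strength at least $\epsilon$. For a class $\mathcal P$, let $n^*(\mathcal P,\epsilon)$ be the least $n$ for which some estimator succeeds with probability at least $2/3$ under every $f\in\mathcal P$.

From now on, $C$ and $c$ denote positive constants depending at most on $k$ and $r$.

**Theorem 2.** *Write $n^*=n^*(\mathcal S(\mathbf d,\Delta,M),\epsilon)$.*

*(i) If $d_k\le2^k-2$ for some $k$, then for all $p,\Delta,M$ and $\epsilon$,*
$$
n^*\le C\epsilon^{-2}\left\{\Delta^k\log^{k+d_k+2}(3\Delta M/\epsilon)+\Delta\log p\right\}.
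$$

*(ii) If $d_k\ge2^k-1$ for every $k$, then for all sufficiently large $\Delta$ and all $p>\Delta$,*
$$
\begin{aligned}
n^*&\ge2^{\Delta/2} &&\text{when } M=4^\Delta,\ \epsilon=1/200,\\
n^*&\ge\Delta^{c\log\Delta} &&\text{when } M=3,\ \epsilon=\Delta^{-3},
\end{aligned}
$$
*where $c$ is an absolute constant.*

In case (i), $n^*$ is polynomial in $\Delta$, $\log p$, $\log M$ and $1/\epsilon$. In particular, it remains polynomial in $\Delta$ at both parameter choices in (ii). In case (ii), $n^*$ is not bounded by any polynomial in $p$, $M$ and $1/\epsilon$. For the pairwise model with $d_{ij}\le2$, the upper bound reads
$$
n^*\le C\epsilon^{-2}\{\Delta^2\log^6(3\Delta M/\epsilon)+\Delta\log p\}.
$$

## 3. Estimation: population-level development

We bound the size of the model in two steps. The first turns sufficiency into a rank condition on derivatives of $F$. The second turns that condition into a bound on metric entropy. For a set $T$ of nodes, write $\partial_T=\prod_{l\in T}\partial_l$.

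### 3.1 Step 1: From sufficiency to shattering

**Definition 3.** Let $G$ be real analytic on an open box. The interaction rank $\rho_S(G)$ of a block $S$ is the maximum over $x$ of the rank of the matrix
$$
\big(\partial_l\partial_TG(x)\big)_{\emptyset\ne T\subseteq S,\ l\notin S}.
$$
We say that $G$ shatters $S$ if $\rho_S(G)=2^{|S|}-1$.

The derivatives $\partial_TF$, $\emptyset\ne T\subseteq S$, are infinitesimal versions of the log-linear parameters of a $2\times\cdots\times2$ table for $X^S$ given $X^{-S}$. Shattering means that, somewhere in the box, the conditioning variables can move all these parameters independently.

**Theorem 4.** *Under Assumption 1, if $S$ has a sufficient predictor of dimension $d$, then $\rho_S(F)\le d$.*

For $0\le d\le2^k-2$, define
$$
\mathcal V(k,d,\Delta,M)=\{f\in\mathcal A(\Delta,M):\rho_S(F)\le d\text{ whenever }|S|=k\}.
$$
The choice $d=2^k-2$ says just that no block of size $k$ is shattered. A block that is not a clique is never shattered, because $\partial_SF\equiv0$. Hence, in the pairwise model, the bound $d_{ij}\le2$ is needed only on the edges.

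### 3.2 Step 2: From shattering to metric entropy

The next theorem is the Sauer–Shelah lemma on which the paper rests. A function of $q$ variables has $\binom{q+m}{m}-1$ derivatives of orders $1$ through $m$. When no block of size $k$ is shattered, they are governed by a number of parameters that is polynomial in both $q$ and $m$.

**Theorem 5.** *Let $q,m,k\ge1$ and $0\le d\le2^k-2$. Let $V$ be the set of vectors $(\partial^\alpha G(0))_{1\le|\alpha|\le m}$, where $G$ ranges over functions that are real analytic on an open box about $0\in\mathbb R^q$ and satisfy $\rho_S(G)\le d$ for all $|S|=k$. Put*
$$
L=2q^k(m+1)^{k+d},\qquad\Lambda=2(d+1)(q+m)^m.
$$
*Then:*

*(i) $V$ lies in the closure of the union of the images of at most $(d+1)^{q^k}$ polynomial maps on $\mathbb R^L$, each of degree at most $(q+m)^m$;*

*(ii) for every integer $t\ge1$, the restrictions to $V$ of polynomials of degree at most $t$ form a space of dimension at most $(\Lambda t)^L$.*

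The closure in (i) is what makes nondegeneracy conditions unnecessary. The parameters exist only at generic points and may diverge as we approach a singular point. The dimension count in (ii) is unaffected by such limits.

The same proof gives a growth dichotomy like the classical one: the largest interaction rank of a block of size $K$ is either $2^K-1$ for every $K$ or bounded by a polynomial in $K$.

**Corollary 6.** *If $G$ shatters no block of size $k$, then every block $R$ of size $K\ge k$ satisfies $\rho_R(G)\le\sum_{j=1}^{k-1}\binom Kj^2$.*

We now pass from Taylor coefficients to functions. For $I\subseteq\Gamma$, let $s^I=(s_l(x_I,0))_{l\in I}$, where the variables outside $I$ are set to zero. We measure distances between such vectors by the supremum over $l\in I$ and $x_I\in[-1,1]^I$.

**Theorem 7.** *Let $|I|=q\ge1$ and $0<\delta<1$. Every subset of $\{s^I:f\in\mathcal V(k,d,p-1,M)\}$ has a $\delta$-net, consisting of its own members, whose cardinality has logarithm at most*
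$$
Cq^k\log^{k+d+2}(3qM/\delta).
$$

## 4. Estimation: sample-level implementation

### 4.1 Construction of the estimator

We use a penalized likelihood over a countable list, in the manner of Barron and Cover (1991).

Fix a node $i$. Take a set $\mathcal N\subseteq\Gamma\setminus\{i\}$ and integers $k\ge1$, $0\le d\le2^k-2$ and $b\ge1$. Consider the densities in $\mathcal V(k,d,p-1,2^b)$ for which the neighborhood of $i$ is $\mathcal N$. Apply Theorem 7 to them with $I=\mathcal N\cup\{i\}$ and $\delta=\epsilon^2/4$. Each member of the net specifies $s_i$, and hence a conditional density $g(x_i\mid x_{-i})$. If the net has $K$ members, give each of these conditional densities the penalty
$$
\operatorname{pen}(g)=\log K+|\mathcal N|\log p+k+d+b+1.
$$
Let $\mathcal C_i$ be the list obtained from all choices of $(\mathcal N,k,d,b)$, and let $\mathcal C_{ij}$ be the sublist of members that do not depend on $x_j$. Define
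$$
\mathcal L_i(g)=\sum_{a=1}^n\log g(X_a^i\mid X_a^{-i})-2\operatorname{pen}(g).
$$
The estimated edge set is
$$
\hat{\mathcal E}=\Big\{(i,j):i>j,\ \sup_{g\in\mathcal C_i}\mathcal L_i(g)>\sup_{g\in\mathcal C_{ij}}\mathcal L_i(g)+n\epsilon^2\Big\}. \tag{3}
$$

### 4.2 Tuning

Apart from the fixed radius $r$, the only input is the target strength $\epsilon$. The penalty adapts to $k$, $d$, $\Delta$ and $M$. In particular, neither the sufficient predictors nor their dimensions have to be estimated.

## 5. Sample complexity theory

### 5.1 Upper bound for edge selection

**Theorem 8.** *Suppose $f\in\mathcal V(k,d,\Delta,M)$, $0<\kappa<1$, and*
$$
n\ge C\epsilon^{-2}\left\{\Delta^k\log^{k+d+2}(3\Delta M/\epsilon)+\Delta\log p+\log(1/\kappa)\right\}.
$$
*Then the estimate (3) satisfies (2) with probability at least $1-\kappa$.*

Theorems 4 and 8 together prove Theorem 2(i).

### 5.2 Lower bounds

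A polynomial is multi-affine if it has degree at most one in each variable. Let $\mathcal M(\Delta,M)$ consist of the densities in $\mathcal A(\Delta,M)$ of the form $P(x)\prod_l\mu_l(x_l)$, with $P$ multi-affine and positive on $\Omega$.

**Theorem 9.** *For every density in $\mathcal M(\Delta,M)$ and every $k$, each block of size $k$ has a sufficient predictor of dimension $2^k-1$. Moreover, for all sufficiently large $\Delta$ and all $p>\Delta$,*
$$
n^*(\mathcal M(\Delta,4^\Delta),1/200)\ge2^{\Delta/2},\qquad
n^*(\mathcal M(\Delta,3),\Delta^{-3})\ge\Delta^{c\log\Delta},
$$
*where $c$ is an absolute constant.*

This proves Theorem 2(ii). The difficulty already arises in deciding whether one specified edge is present.

The next result shows that Assumption 1 cannot be replaced by polynomial bounds on the derivatives of each order.

**Theorem 10.** *Fix $k$. For all sufficiently large $\Delta$ and all $p>\Delta$, there is a class $\mathcal P$ of positive $C^\infty$ densities satisfying Assumption 2 such that:*

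*(i) every block of size at most $k$ has a $C^\infty$ sufficient predictor of dimension two;*

*(ii) $|\partial^\alpha\log f|\le C_{|\alpha|}\Delta^{|\alpha|}$ for all $\alpha\ne0$, where $C_{|\alpha|}$ depends only on $|\alpha|$;*

*(iii) $n^*(\mathcal P,\Delta^{-k-1})\ge2^{\Delta/2}$.*

### 5.3 Optimal rate for the joint density

Theorem 7 also controls the estimation of the whole distribution. For this problem the power $k$ is exact at the threshold.

**Theorem 11.** *(i) There is an estimator $\hat f$ such that, for every $f\in\mathcal V(k,d,p-1,M)$,*
$$
E\,H^2(\hat f,f)\le C\,\frac{p^k}{n}\log^{k+d+2}(3pMn).
$$

*(ii) Suppose $p\ge k$ and $n\ge p^{2k}$. For every estimator $\hat f$, there is an $f\in\mathcal A(p-1,1)$, all of whose blocks of size $k$ have sufficient predictors of dimension $2^k-2$, for which $E\,H^2(\hat f,f)\ge c\,p^k/n$.*

Thus, for $n\ge p^4$, the pairwise model with two-dimensional predictors has minimax risk $p^2/n$ up to logarithms. This is also the rate for a Gaussian distribution with unknown covariance matrix.

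## 6. Examples

In these examples all component functions are analytic and unknown, and $|S|=k$. Theorem 8 applies whenever Assumption 1 holds and the bound on $\rho_S$ is at most $2^k-2$.

**Model I: bounded interaction order.** Let $F=\sum_{|T|\le t}F_T(x_T)$. For $|T|\ge t$, the derivative $\partial_TF$ depends only on $x_T$. Hence $\rho_S\le\sum_{j=1}^{t-1}\binom kj$, and no block of size $t$ is shattered. These models need not have low-dimensional sufficient predictors.

**Model II: additive indices.** Let $F=\sum_la_l(x_l)+\Psi(\sum_lg_l(x_l))$, with $g_l$ taking values in $\mathbb R^b$. Then $\sum_{l\notin S}g_l(x_l)$ is sufficient, so $\rho_S\le b$. This includes mixtures of $b$ positive product densities, which can have interactions of every order.

**Model III: hidden chains.** Let $F=\Psi(G_1(x_1)\cdots G_p(x_p))$, where the $G_l$ are $b\times b$ matrices. This includes the observed distribution of a hidden Markov model with $b$ states. Removing $S$ splits the product into at most $k+1$ segments, whose products are sufficient. Hence $\rho_S\le(k+1)b^2$.

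**Model IV: combinations.** If $F=\Psi(F_1,\dots,F_b)$, the chain rule gives $\rho_S(F)\le\sum_a\{1+\rho_S(F_a)\}$. Suppose no $F_a$ shatters a block of size $k_0$. By Corollary 6, this bound is polynomial in $k$, so it is at most $2^k-2$ for some $k$ depending only on $b$ and $k_0$.

## 7. Discussion

For analytic densities, the value of a sufficient reduction is decided by comparing its dimension with $2^k-1$, the number of free parameters of a binary table on the block. The dimensions one and two used by Li and Kim (2024) are the only positive dimensions for which pairwise sufficiency alone gives polynomial sample complexity. When pairs need larger predictors, a restriction on larger blocks can take its place.

Three limitations remain. First, the results concern sample size. The estimator searches over nets, and we give neither an efficient algorithm nor a guarantee for the kernel estimator of Li and Kim. Even the model with scalar predictors contains the densities proportional to $1+\frac12\prod_{l\in T}x_l$, which are continuous analogues of noisy parities. Second, we have shown the power $k$ to be optimal for density estimation, but the optimal power of $\Delta$ for edge selection is open. Third, the rank condition is exact, and we have not treated approximate sufficiency. Theorem 10 shows that an extension to general smooth densities would need further conditions.

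## Supplementary Material

We use repeatedly that a real analytic function on an open box either vanishes identically or is nonzero on a dense open set.

### S1. Proof of Theorem 4

The case $S=\Gamma$ is trivial. Otherwise fix $x_S$, and put
$$
J(z)=(\partial_TF(x_S,z))_{\emptyset\ne T\subseteq S}.
$$
Since $\partial_TF=\partial_T\log f(x_S\mid z)$, the vector $J(z)$ is determined by the conditional law of $X^S$ given $X^{-S}=z$. By sufficiency and positivity of $f$, there is a set of full Lebesgue measure on which $U(z)=U(z')$ implies $J(z)=J(z')$.

Near a point where the Jacobian of $U$ has its maximal rank $d'\le d$, that rank is constant. The constant rank theorem gives $C^1$ coordinates $z=\phi(v,w)$ on a box, with $v\in\mathbb R^{d'}$, such that $U\circ\phi$ depends only on $v$. This change of coordinates preserves null sets. By Fubini's theorem, for almost every $v$ the function $J\circ\phi(v,\cdot)$ is almost everywhere constant. By continuity, $J\circ\phi$ depends only on $v$.

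Thus the minors of order $d+1$ of the Jacobian of $J$ vanish on an open set. They are analytic in $z$, so they vanish everywhere. Since $x_S$ was arbitrary, $\rho_S(F)\le d$. ∎

### S2. Proofs of Theorem 5 and Corollary 6

Identify a set of nodes with its indicator multi-index. Order multi-indices first by total order $|\alpha|$ and then lexicographically. This ordering, denoted by $\prec$, is preserved when the same multi-index is added to both sides.

**Lemma S1.** *Suppose $|S|=k$ and $\rho_S(G)\le d\le2^k-2$. List the nonempty subsets of $S$ as $T_1\prec\cdots\prec T_{2^k-1}=S$, and put $u_a=\partial_{T_a}G$. There are an integer $\nu=\nu_S\in\{0,\dots,d\}$ and a dense open set $O_S$ such that, near each point of $O_S$,*
$$
u_{\nu+1}=\Phi_S(x_S,u_1,\dots,u_\nu) \tag{4}
$$
*for some analytic function $\Phi_S$.*

**Proof.** Let $\nu$ be the largest integer such that the gradients of $u_1,\dots,u_\nu$ with respect to $x_{-S}$ are linearly independent at some point. Then $0\le\nu\le d$, so $u_{\nu+1}$ exists. By analyticity, these gradients are independent on a dense open set $O_S$.

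Near a point of $O_S$, the functions $(x_S,u_1,\dots,u_\nu)$ can be completed to analytic coordinates. By maximality of $\nu$, the differential of $u_{\nu+1}$ lies in the span of their differentials throughout $O_S$. Hence $u_{\nu+1}$ does not depend on the remaining coordinates. ∎

**Proof of Theorem 5.** Call $(\nu_S)_{|S|=k}$ the type of $G$. There are at most $(d+1)^{q^k}$ types. Fix a point $x^0$ in the dense open set $O=\bigcap_{|S|=k}O_S$. If $q<k$, take $O$ to be the whole box.

*Parameters.* Call a nonzero multi-index free if its support has fewer than $k$ elements. As parameters we take:

1. the numbers $\partial^\alpha G(x^0)$ with $\alpha$ free and $|\alpha|\le m$;
2. for each $|S|=k$, the derivatives of $\Phi_S$ of orders $0$ through $m$ at the point $(x^0_S,u_1(x^0),\dots,u_{\nu_S}(x^0))$.

There are at most $(qm+1)^{k-1}$ parameters of the first kind and at most $q^k(m+1)^{k+d}$ of the second. The total is at most $L$.

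*Recursion.* We show by induction along $\prec$ that each $\partial^\alpha G(x^0)$, $1\le|\alpha|\le m$, is a polynomial in the parameters, and that the polynomial depends only on $\alpha$ and the type.

This is immediate for free $\alpha$. Otherwise let $S$ consist of the first $k$ elements of the support of $\alpha$. Put $T=T_{\nu_S+1}$ and $\beta=\alpha-T$, which has nonnegative entries. Apply $\partial^\beta$ to (4). By the chain rule, $\partial^\alpha G$ is a sum, with universal coefficients, of terms
$$
(\partial^\omega\Phi_S)(x_S,u_1,\dots,u_{\nu_S})\prod_{l=1}^w\partial^{\beta_l+T_{a_l}}G. \tag{5}
$$
Here $|\omega|\le|\beta|$, $0\le w\le|\beta|$, $a_l\le\nu_S$, each $\beta_l$ is nonzero, and $\sum_l\beta_l\le\beta$ coordinatewise. Since $\beta_l\preceq\beta$ and $T_{a_l}\prec T$, we have $\beta_l+T_{a_l}\prec\alpha$. Substituting the polynomials already constructed completes the induction.

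*Degrees.* Let $E_j$ be the largest degree obtained for $|\alpha|\le j$, with $E_0=0$. We claim that the $b$th multi-index of order $j$ receives degree at most $b+mE_{j-1}$. For a free multi-index the degree is one. For the others, consider a term (5).

If $w\ge2$, every $|\beta_l|$ is less than $|\beta|$, and $|T_{a_l}|\le|T|$. All derivatives of $G$ in the term then have order less than $j$. Any term with this property, including one with $w\le1$, has degree at most $1+mE_{j-1}$. The only remaining terms have $w=1$ and involve an earlier multi-index of order $j$. By induction on $b$, they have degree at most $1+(b-1)+mE_{j-1}$. This proves the claim.

There are at most $q^j$ multi-indices of order $j$. Hence $E_j\le q^j+mE_{j-1}$, which gives $E_j\le(q+m)^j$.

*Conclusion.* For each type $\tau$ we have constructed one polynomial map $\Pi_\tau$ on $\mathbb R^L$, of degree at most $(q+m)^m$. Its image contains the derivative vector of every $G$ of that type at every point of the corresponding set $O$. Letting $x^0\to0$ within $O$ proves (i).

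For (ii), send a polynomial $P$ of degree at most $t$ to the family $(P\circ\Pi_\tau)_\tau$. This linear map has rank at most
$$
(d+1)^{q^k}\{t(q+m)^m+1\}^L\le(\Lambda t)^L.
$$
By (i) and continuity, every polynomial in its kernel vanishes on $V$. This proves (ii). ∎

**Proof of Corollary 6.** Run the recursion with $d=2^k-2$ and $m=K$. For $\alpha$ supported in $R$, it uses only blocks and multi-indices supported in $R$. The arguments $u_1,\dots,u_{\nu_S}$ in (5) are free derivatives, because they correspond to proper subsets of $S$.

Therefore, near a point of $O$, every $\partial_TG$ with $\emptyset\ne T\subseteq R$ is an analytic function of $x_R$ and the free derivatives supported in $R$ of order at most $K$. There are $\binom Kj$ supports of size $j$, and each carries $\binom Kj$ such derivatives. The claimed rank bound holds on an open set, and hence everywhere. ∎

### S3. Proof of Theorem 7

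The following lemma uses the device of raising the entries of a nearly diagonal matrix to a high power; see Alon (2009). It plays the role of the covering bounds of Zhang and Kileel (2023).

**Lemma S2.** *Let $W\subseteq\mathbb R^N$ have Euclidean diameter at most $R$, and let $\Lambda,L\ge1$. Suppose that, for every integer $t\ge1$, polynomials of degree at most $t$ span a space of dimension at most $(\Lambda t)^L$ on $W$. If $0<\gamma\le R$ and $y_1,\dots,y_K\in W$ have pairwise distances greater than $\gamma$, then*
$$
\log K\le2L\log(4\Lambda LR^2/\gamma^2).
$$

**Proof.** We may assume $K\ge3$. Put
$$
t=\lceil(R/\gamma)^2\log K\rceil\le2(R/\gamma)^2\log K,\qquad P_a(y)=(1-\|y-y_a\|^2/R^2)^t.
$$
The matrix $(P_a(y_b))$ has unit diagonal and off-diagonal entries in $[0,1/K]$. It is strictly diagonally dominant, hence invertible. The $P_a$ have degree $2t$, so $K\le(2\Lambda t)^L$. With $u=(\log K)/L$, this gives
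$$
u\le\log(4\Lambda LR^2/\gamma^2)+\log u.
$$
Now use $\log u\le u/2$. ∎

**Proof of Theorem 7.** *Change of coordinates.* Let $\psi$ be the Riemann map from the unit disc onto $D$, with $\psi(0)=0$ and $\psi'(0)>0$. By the symmetries of $D$, it is odd and real on the real axis. Thus $\psi([-\theta,\theta])=[-1,1]$ for some $\theta=\theta(r)<1$.

Apply $\psi$ coordinatewise, and put $G(y)=F(\psi(y),0)$ for $y\in(-\theta,\theta)^I$. For $S\subseteq I$, the matrix in Definition 3 for $G$ is obtained from that for $F$ by deleting columns and rescaling rows and columns. Hence $\rho_S(G)\le d$ whenever $|S|=k$.

For an integer $m$ chosen below, let $v(f)$ list the Taylor coefficients at zero, of order less than $m$, of the $q$ functions
$$
s_l(\psi(y),0)=\partial_lG(y)/\psi'(y_l),\qquad l\in I.
$$
This vector has $N\le(q+1)^m$ real entries. It is a fixed linear function of $(\partial^\alpha G(0))_{1\le|\alpha|\le m}$. Therefore the set $W$ of the vectors $v(f)$ under consideration satisfies the dimension bound of Theorem 5(ii).

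*Diameter.* Fix $l$, and write $A(y)=A_l(\psi(y),0)$ and $B(y)=B_l(\psi(y),0)$. These functions are holomorphic and bounded by $M$ on the unit polydisc. Schwarz's lemma gives $|B(y)-B(0)|\le2M\|y\|_\infty$. Thus $|B|\ge1/2$ and $|A/B|\le2M$ when $\|y\|_\infty\le1/(4M)$. By Cauchy's estimate, each entry of $v(f)$ has modulus at most $2M(4M)^{m-1}$. So $W$ has diameter at most $R=N(4M)^m$.

*From coefficients to functions.* Suppose $\|v(f)-v(\tilde f)\|\le\gamma$, and let $\tilde A,\tilde B$ correspond to $\tilde f$. Fix $y\in[-\theta,\theta]^I$, and define
$$
g(\zeta)=(A\tilde B-\tilde AB)(\zeta y/\theta),\qquad|\zeta|<1.
$$
All Taylor coefficients of $g$ have modulus at most $2M^2$.

Near zero, $g$ is the product of $(B\tilde B)(\zeta y/\theta)$ and $(A/B-\tilde A/\tilde B)(\zeta y/\theta)$. The coefficients of the first factor have modulus at most $M^2$. The moduli of the first $m$ coefficients of the second factor sum to at most $N\gamma$. Hence each of the first $m$ coefficients of $g$ has modulus at most $M^2N\gamma$. Since $|B(y)\tilde B(y)|\ge1$,
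$$
|s_l(\psi(y),0)-\tilde s_l(\psi(y),0)|\le|g(\theta)|\le\frac{M^2(N\gamma+2\theta^m)}{1-\theta}. \tag{6}
$$

*Choice of constants.* Let $m$ be the least positive integer with $\theta^m\le(1-\theta)\delta/(4M^2)$, and put $\gamma=(1-\theta)\delta/(2M^2N)$. Then (6) is at most $\delta$. A maximal $\gamma$-separated subset of $W$ therefore yields the required net.

Write $\ell=\log(3qM/\delta)$. We have $m\le C\ell$, $L\le Cq^k\ell^{k+d}$, and $\log(4\Lambda LR^2/\gamma^2)\le C\ell^2$. Lemma S2 completes the proof. ∎

### S4. Proof of Theorem 8

The penalties satisfy
$$
\sum_{g\in\mathcal C_i}e^{-\operatorname{pen}(g)}\le e^{-1}(1+1/p)^{p-1}\sum_{k\ge1}e^{-k}\sum_{d\ge0}e^{-d}\sum_{b\ge1}e^{-b}<1.
$$
Let $f_i$ be the true conditional density of $X^i$ given $X^{-i}$, and let $f_{-i}$ be the density of $X^{-i}$. Put
$$
\mathcal L_i^0=\sum_a\log f_i(X_a^i\mid X_a^{-i}),\qquad h_i^2(g)=H^2(f,f_{-i}g).
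$$
Since $E\sqrt{g/f_i}=1-h_i^2(g)$,
$$
E\exp\{(\mathcal L_i(g)-\mathcal L_i^0)/2\}\le\exp\{-\operatorname{pen}(g)-nh_i^2(g)\}.
$$
By Markov's inequality and a union bound, with probability at least $1-\kappa$,
$$
\mathcal L_i(g)-\mathcal L_i^0\le-2nh_i^2(g)+2\log(p/\kappa)\quad\text{for all }i\text{ and }g\in\mathcal C_i. \tag{7}
$$

Take $\mathcal N$ to be the true neighborhood of $i$, and $b=\lceil\log_2M\rceil+1$. The corresponding net contains a $g_i^*$ that depends only on $x_i$ and $x_{\mathcal N}$, and whose score is uniformly within $\epsilon^2/4$ of $s_i$. Integrating the scores from $0$ to $x_i$ and normalizing gives $|\log g_i^*-\log f_i|\le\epsilon^2/2$. Thus
$$
\mathcal L_i(g_i^*)-\mathcal L_i^0\ge-n\epsilon^2/2-2\operatorname{pen}(g_i^*). \tag{8}
$$
By Theorem 7 with $q\le\Delta+1$, the assumed sample size ensures that
$$
2\operatorname{pen}(g_i^*)+2\log(p/\kappa)<n\epsilon^2/2. \tag{9}
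$$

Suppose $(i,j)\notin\mathcal E$. Then $g_i^*\in\mathcal C_{ij}$. Bound the first supremum in (3) from above by (7), and the second from below by (8). By (9), their difference is less than $n\epsilon^2$, so the pair is not selected.

Suppose $\eta_{ij}\ge\epsilon$. For $g\in\mathcal C_{ij}$, the density $f_{-i}g$ makes $X^i$ and $X^j$ conditionally independent, so $h_i^2(g)\ge\epsilon^2$. Bound the first supremum from below by (8), and the second from above by (7). By (9), their difference exceeds $n\epsilon^2$, so the pair is selected. ∎

### S5. Proofs of Theorems 9 and 10

We use the standard chi-squared method for mixtures with random signs; see Ingster and Suslina (2003). Put $q=\Delta-1$ and $z=(x_3,\dots,x_{q+2})$. Any further variables are independent and uniform, and are suppressed in the notation.

For a product density $\mu$ of $z$ and functions $e_a(z)$, define
$$
h_\sigma=\sum_a\sigma_ae_a,\qquad f_0=\tfrac14\mu(z),\qquad f_\sigma=\tfrac14\mu(z)\{1+x_1x_2h_\sigma(z)\},
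$$
where $\sigma_a=\pm1$. The resulting graphs have maximum degree at most $\Delta$. Let $Q=(\int e_ae_b\,\mu)_{a,b}$, and let $\|Q\|_{\mathrm F}$ be its Frobenius norm.

**Lemma S3.** *Let $\Sigma$ contain at least $99\%$ of the sign vectors. Suppose $|h_\sigma|\le1/2$ on the cube and $\int|h_\sigma|\mu\ge46\epsilon$ for all $\sigma\in\Sigma$. If $\mathcal P$ contains $f_0$ and all $f_\sigma$, $\sigma\in\Sigma$, then $n^*(\mathcal P,\epsilon)>1/\|Q\|_{\mathrm F}$.*

**Proof.** We first bound the strength of the edge between nodes 1 and 2. In this paragraph $z$ includes the suppressed variables. Let $g=g(x_1,z)g(x_2\mid z)$ be conditionally independent, and put $\delta=\|f_\sigma-g\|_1$. The marginals of $f_\sigma$ on $(x_1,z)$, $(x_2,z)$ and $z$ are $\mu/2$, $\mu/2$ and $\mu$. Therefore
$$
\|g-f_0\|_1\le\|g(x_2,z)-g(z)/2\|_1+\|g(x_1,z)-\mu/2\|_1\le3\delta.
$$
It follows that
$$
\tfrac14\int|h_\sigma|\mu=\|f_\sigma-f_0\|_1\le4\delta\le8\sqrt2\,H(f_\sigma,g).
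$$
Since $32\sqrt2<46$, the edge has strength at least $\epsilon$ under $f_\sigma$. It is absent under $f_0$.

Now suppose $n\|Q\|_{\mathrm F}\le1$. Let $\chi^2$ be the chi-squared divergence of the uniform mixture of $f_\sigma^{\otimes n}$, $\sigma\in\Sigma$, from $f_0^{\otimes n}$. We have $\int f_\sigma f_{\sigma'}/f_0=1+\sigma^{\mathsf T}Q\sigma'/9$. Hence, for independent uniform sign vectors $\sigma,\sigma'$,
$$
1+\chi^2\le0.99^{-2}\,E\exp(n\sigma^{\mathsf T}Q\sigma'/9).
$$
Because $\cosh u\le e^{u^2/2}$, replacing each sign vector in turn by a standard Gaussian vector cannot decrease the expectation. If $\lambda_a$ are the eigenvalues of $Q$, we obtain
$$
1+\chi^2\le0.99^{-2}\prod_a(1-n^2\lambda_a^2/81)^{-1/2}\le0.99^{-2}(80/81)^{-1/2}<1.04.
$$
The total variation distance is thus at most $0.1$. An estimator succeeding with probability $2/3$ would force it to be at least $1/3$. ∎

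**Proof of Theorem 9.** *Sufficient predictors.* For a block $S$, write
$$
P(x)=\sum_{T\subseteq S}P_T(x_{-S})\prod_{l\in T}x_l.
$$
Then $P_\emptyset=P(0,x_{-S})>0$. The $2^{|S|}-1$ smooth ratios $P_T/P_\emptyset$, $T\ne\emptyset$, determine the conditional density of $X^S$, so they form a sufficient predictor.

In both constructions below, $h_\sigma$ is multi-affine. We verify Assumption 1 with
$$
B=2(1+x_1x_2h_\sigma),\qquad A_l=B\,\partial_l\log\mu+\partial_lB, \tag{10}
$$
using $D\subseteq\{|\zeta|<2\}$. The same formulas with $h_\sigma=0$ cover $f_0$.

*The exponential bound.* Let each coordinate of $z$ have density proportional to $\exp(12qz_l^2)$, and put $v=Ez_l^2$. The variable $u=1-|z_l|$ has unnormalized density $e^{-12qu(2-u)}$ on $[0,1]$, which lies between $e^{-24qu}$ and $e^{-12qu}$. Hence $Eu\le1/(4q)$. Since $1-z_l^2\le2u$, we get $v\ge1-1/(2q)$ and $v^q\ge1/2$.

For $a\in\{-1,1\}^q$, put
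$$
e_a(z)=\frac12\prod_{l=1}^q\frac{1+a_lz_l}{2}.
$$
On the cube these functions are nonnegative and sum to $1/2$, so $|h_\sigma|\le1/2$ for every $\sigma$. On $D^q$, both $h_\sigma$ and its first derivatives have modulus at most $3^q$. The functions (10) are therefore $O(q3^q)$, which is at most $4^\Delta$ for large $\Delta$.

The Gram matrix is
$$
Q=\frac14\left[\frac14\begin{pmatrix}1+v&1-v\\1-v&1+v\end{pmatrix}\right]^{\otimes q}.
$$
Its eigenvalues lie in $[2^{-q}/8,\,2^{-q}/4]$. Consequently
$$
\int|h_\sigma|\mu\ge2\sigma^{\mathsf T}Q\sigma\ge\tfrac14,\qquad\|Q\|_{\mathrm F}\le\tfrac14\,2^{-q/2}.
$$
Lemma S3 with $\epsilon=1/200$ gives the first bound.

*The bound for constant $M$.* Let $\mu$ be uniform, and put
$$
t=\lfloor\log_{24}q\rfloor,\qquad N=\binom qt,\qquad\tau^2=\frac1{512\,q\,8^t}.
$$
For each subset $T$ of size $t$, put $e_T=\tau N^{-1/2}\prod_{l\in T}z_l$.

The set $D$ lies in the complex square with vertices $\pm2\pm2\sqrt{-1}$. Since $|h_\sigma|$ is convex in each variable separately, its maximum on the product of $q$ such squares is attained at one of $4^q$ vertices. At each vertex, $\sum_T|e_T|^2=\tau^28^t$. Hoeffding's inequality for the real and imaginary parts shows that $|h_\sigma|>1/8$ there with probability at most $4e^{-2q}$.

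Thus, for large $q$, at least $99\%$ of the sign vectors satisfy $|h_\sigma|\le1/8$ on $D^q$. For these vectors we also have $|\partial_lh_\sigma|\le1/8$, since this derivative is half the difference of the values at $z_l=\pm1$. So (10) satisfies Assumption 1 with $M=3$.

Finally, $Q$ is $\tau^23^{-t}/N$ times the identity. Hence $\|Q\|_{\mathrm F}\le N^{-1/2}$ and, for large $\Delta$,
$$
\int|h_\sigma|\mu\ge8\tau^23^{-t}\ge\frac1{64q^2}\ge46\Delta^{-3}.
$$
Lemma S3 gives $n^*>N^{1/2}\ge(q/t)^{t/2}\ge\Delta^{c\log\Delta}$. ∎

**Proof of Theorem 10.** Let $\mu$ be uniform. Choose a smooth $\phi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $\mathcal K\subseteq\{-1,1\}^q$ be a maximal set with pairwise Hamming distances greater than $k$. The Hamming balls of radius $k$ about its points cover $\{-1,1\}^q$, so $|\mathcal K|\ge2^q\Delta^{-k}$. For $a\in\mathcal K$, put
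$$
e_a(z)=\frac12\prod_l\phi(2qa_lz_l).
$$
Let $\mathcal P$ consist of $f_0$ and all the $f_\sigma$.

The $e_a$ and their derivatives are nonzero only on disjoint open orthants. This gives $|h_\sigma|\le1/2$ and, by the chain rule, assertion (ii). Each $e_a$ equals $1/2$ on a set of $\mu$-measure at least $2^{-q-1}$. Thus
$$
\int|h_\sigma|\mu\ge\tfrac14\Delta^{-k},\qquad\|Q\|_{\mathrm F}\le\tfrac14\,2^{-q/2}.
$$
Lemma S3 gives (iii) for large $\Delta$.

For (i), fix $|S|\le k$, and factor
$$
x_1x_2\sigma_ae_a(z)=\chi_{a|S}(x_S)\,w_a(x_{-S}).
$$
Here $\chi_{a|S}$ collects the factors involving variables in $S$. It depends on $a$ only through the restriction $a|S$ of $a$ to the $z$-coordinates in $S$. Two members of $\mathcal K$ cannot agree outside $S$, so at most one $w_a$ is nonzero at any $x_{-S}$.

Choose pairwise nonparallel nonzero vectors $v_b\in\mathbb R^2$, one for each possible restriction $b$, and set $U=\sum_aw_av_{a|S}$. This map is smooth. If $U=0$, the conditional density of $X^S$ is uniform. Otherwise $U$ determines both $a|S$ and the value of $w_a$ for the active $a$, and hence determines the conditional density. So $U$ is sufficient. ∎

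### S6. Proof of Theorem 11

(i) Apply Theorem 7 with $I=\Gamma$ and $\delta=1/(2pn)$. This gives $K$ densities, with $\log K\le Cp^k\log^{k+d+2}(3pMn)$. Integrating the scores and normalizing shows that one of them has log density uniformly within $1/n$ of $F$.

Let $\hat f$ maximize the likelihood among these densities. Its log likelihood ratio against $f$ is at least $-1$. Markov's inequality for the square root of each likelihood ratio gives
$$
P\{H^2(\hat f,f)\ge u\}\le Ke^{1/2-nu}.
$$
Integration yields $E\,H^2(\hat f,f)\le(\log K+3/2)/n$.

(ii) Put $N=\binom pk$. For $\sigma\in\{-1,1\}^N$, let $f_\sigma\propto e^{F_\sigma}$, where
$$
F_\sigma(x)=2^{-k}n^{-1/2}\sum_{|T|=k}\sigma_T\prod_{l\in T}x_l.
$$
Since $n\ge p^{2k}$, we have $|F_\sigma|\le1$ on $\Omega$, and the scores have modulus at most one on $D^p$. Thus $f_\sigma\in\mathcal A(p-1,1)$.

Expand $F_\sigma$ in the variables of a block $S$ of size $k$. The coefficient of $\prod_{l\in S}x_l$ is constant. The coefficients for the nonempty proper subsets of $S$ therefore form a sufficient predictor of dimension $2^k-2$.

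All the $f_\sigma$ lie between $e^{-2}$ and $e^2$ times the uniform density. Their squared Hellinger distances and Kullback–Leibler divergences are therefore within constant factors of $\|\log f_\sigma-\log f_{\sigma'}\|_2^2$, with the norm taken under the uniform law. The $F_\sigma$ have mean zero, and their log normalizing constants differ by at most $e^2\|F_\sigma-F_{\sigma'}\|_2$. By orthogonality of the monomials, both divergences are within constant factors of $\operatorname{Ham}(\sigma,\sigma')/n$, where $\operatorname{Ham}$ is the Hamming distance.

Given $\hat f$, let $f_{\hat\sigma}$ be a nearest member of the family in Hellinger distance. Then $H(f_{\hat\sigma},f_\sigma)\le2H(\hat f,f_\sigma)$, so
$$
H^2(\hat f,f_\sigma)\ge c\operatorname{Ham}(\hat\sigma,\sigma)/n.
$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if the sample laws at adjacent sign vectors have Kullback–Leibler divergence at most $C$, then $\max_\sigma E\operatorname{Ham}(\hat\sigma,\sigma)\ge Ne^{-C}/4$. This condition holds here, and $N\ge(p/k)^k$. The result follows. ∎

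## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 3–15.

Anstee, R. P., Rónyai, L., and Sali, A. (2002). Shattering news. *Graphs and Combinatorics*, 18, 59–73.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

Choi, C. F., Tang, Y., and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

Fan, X., Feng, R., Leng, C., and Wu, W. (2026). Weighted score matching on bounded domains: nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janet, M. (1920). Sur les systèmes d'équations aux dérivées partielles. *Journal de Mathématiques Pures et Appliquées*, 3, 65–151.

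Kalorkoti, K. A. (1985). A lower bound for the formula size of rational functions. *SIAM Journal on Computing*, 14, 678–687.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proceedings of FOCS*, 343–354.

Kwon, H. K., Kang, M., Chae, M., and Wang, W. (2026). Nonparametric undirected graphical model selection using diffusion models. arXiv:2606.08468.

Lee, K.-Y., Li, B., and Chiaromonte, F. (2013). A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *Annals of Statistics*, 41, 221–249.

Li, B., Chun, H., and Zhao, H. (2014). On an additive semigraphoid model for statistical networks with application to pathway analysis. *Journal of the American Statistical Association*, 109, 1188–1204.

Li, B. and Kim, K. (2024). On sufficient graphical models. *Journal of Machine Learning Research*, 25. arXiv:2307.04353.

Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10, 2295–2328.

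Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics*, 34, 1436–1462.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 935–980.

Riquier, C. (1910). *Les systèmes d'équations aux dérivées partielles*. Gauthier-Villars.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 145–147.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41, 247–261.

Smedira, D., Jayakumar, A., Misra, S., Vuffray, M., and Lokhov, A. Y. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

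Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
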